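\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\stab}{\overset{\mathcal{L}-s}{\longrightarrow}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Testing for co-jumps under small noise:\\ a proof of the limit theorem by expanding a square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the stable central limit theorem of \citet{K2016} for the co-jump statistic of \citet{JT2009}, computed from a two dimensional It\^o semimartingale observed with small noise. The statistic is a ratio of sums of squares. Expanding each square around the contribution of the co-jumps gives a deterministic inequality which controls the small jumps and the noise together, and its error terms are bounded by second moments alone. No limit theorem for power variations is quoted, and neither It\^o's formula for a quartic function nor an enlargement of the filtration is needed. The proof allows jumps of infinite variation and also gives the joint limit law at the two sampling frequencies.
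\end{abstract}

\section{Introduction}

Inference on asset prices from high-frequency data has to deal with both jumps and market microstructure noise. The noise is often given a fixed variance, as in \citet{ZMA2005}. Another approach, taken for example by \citet{GJ2001} and \citet{KK2015}, lets its size decrease with the sampling interval. For two assets the observations are then
\begin{align}\label{obs}
Y^{(l)}_{i/n}=X^{(l)}_{i/n}+\epsilon_{n,l}\,v_i^{(l)},\qquad i=0,\dots,n,\quad l=1,2,
\end{align}
where $X$ is an It\^o semimartingale and the $v_i$ are Gaussian errors. When $\epsilon_{n,l}$ is of order $n^{-1/2}$, the noise is as large as a Brownian increment.

To test whether the two prices jump together, \citet{JT2009} compare the sums of $f(x)=(x_1x_2)^2$ over the increments at two frequencies. They find the limit law of the ratio in the absence of noise, and \citet{MV2017} treat irregular and asynchronous sampling. The main result of \citet{K2016}, his Theorems 1 and 2, gives the limit laws of the sums and of their ratio in the model (\ref{obs}). Our purpose is to prove this result more simply.

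The standard method for such theorems is due to \citet{J2008} and \citet[Theorem 5.1.2]{JP2012}. The big jumps are removed and analysed in an enlarged filtration. It\^o's formula is then applied to $f$ on every sampling interval, and the resulting drift and martingale terms are estimated uniformly in $n$ and in the truncation level. This method is also used by \citet{KL2016} and, recently, by \citet{G2026}. The proof in \citet{K2016} is built on top of it. The noisy sum is expanded into nine sums. The limit of the one without noise is quoted from \citet{JP2012}, the small-jump argument is adapted to the two which are linear in the noise, and the other six are bounded.

Our idea is to use the fact that $f$ is a square. On each sampling interval, the product of the two observed increments equals the sum of the products $\Delta X^{(1)}_s\Delta X^{(2)}_s$ over that interval, plus a residual. By integration by parts, the vector of all residuals has Euclidean norm $O_P(n^{-1/2})$, noise included. The products of jumps are absolutely summable, however active the jumps are. Expanding the square therefore reduces the theorem, path by path, to a statement about finitely many jumps. This reduction (Propositions \ref{P1} and \ref{P2}) replaces both the nine-term expansion and the small-jump estimates for $f$. We are not aware of an earlier use of it.

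The other ingredients have known sources. Writing the error of realized covariation by integration by parts is classical; see \citet{JP1998}. The plan of treating finitely many Poisson times first, and the stable limit at those times, come from \citet[Lemma 6.2]{JP1998} and \citet[Proposition 4.4.10]{JP2012}. Our Proposition \ref{P3} is a version of that limit with noise and two frequencies, and we prove it in the original filtration. Localization is standard too \citep[Section 4.4.1]{JP2012}.

Section 2 gives the model and the textbook facts that we use. Section 3 states the deterministic inequality and the two limit theorems, and Section 4 comments on the scope of the method. All proofs are in Appendix A.

\section{Setting}

Let $(\Omega^{(0)},\mathcal F^{(0)},(\mathcal F^{(0)}_t)_{t\ge0},P^{(0)})$ satisfy the usual conditions. Relative to this filtration, let $W$ be a $d'$-dimensional Brownian motion and let $\mu$ be a Poisson random measure on $\mathbb R_+\times\mathbb R^2$ with compensator $\nu(dt,dz)=dt\,\lambda(dz)$, where $\lambda$ is $\sigma$-finite. The log-price is the $\mathbb R^2$-valued process
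\begin{align}\label{model}
X_t=X_0+\int_0^t b_s\,ds+\int_0^t\sigma_s\,dW_s
+\int_0^t\!\!\int\kappa\circ\delta\;d(\mu-\nu)+\int_0^t\!\!\int\kappa'\circ\delta\;d\mu ,\qquad t\le 1 .
\end{align}
Here $b$ is progressively measurable, $\sigma$ is adapted and $\delta$ is predictable. The function $\kappa$ is continuous, has compact support and equals the identity near $0$, and $\kappa'(x)=x-\kappa(x)$. We put $c=\sigma\sigma^\top$ and use the Euclidean norm for vectors and matrices. The noise is defined on a second probability space, and $(\Omega,\mathcal F,P)$ is the product of the two spaces.

\begin{assumption}\label{A1}
\begin{itemize}
\item[(a)] The paths of $b$ are bounded on $[0,1]$.
\item[(b)] The paths of $\sigma$ are continuous.
\item[(c)] For $t\le1$ we have $\|\delta(\omega,t,z)\|\le\Lambda(\omega)\gamma(z)$, where $\Lambda$ is a finite random variable and $\gamma\ge0$ is a deterministic function with $\int(\gamma^2\wedge1)\,d\lambda<\infty$.
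\end{itemize}
\end{assumption}

\begin{assumption}\label{A2}
For $l=1,2$, the constants $\epsilon_{n,l}\ge0$ satisfy $n\epsilon_{n,l}^2\to\zeta_l\in[0,\infty)$.
\end{assumption}

\begin{assumption}\label{A3}
The vectors $v_1,v_2,\dots$ are independent and standard normal in $\mathbb R^2$. The vector $v_0$ is either $0$ or one more independent copy.
\end{assumption}

These conditions are implied by Assumptions 1--3 of \citet{K2016}. We do not need his conditions 1(d) and 1(e), his exponent $h<2$ in 1(c), or a rate of convergence in Assumption \ref{A2}.

We write $\xi_n\stab\xi$, where $\xi$ is defined on an extension of $(\Omega,\mathcal F,P)$, if
\[
E[Z\varphi(\xi_n)]\longrightarrow E[Z\varphi(\xi)]
\]
for all bounded $\mathcal F$-measurable $Z$ and all bounded continuous $\varphi$. The convergence holds \emph{in restriction to} an event if this is true for those $Z$ which vanish outside the event. By L\'evy's continuity theorem it suffices to take $\varphi(x)=e^{\ii u^\top x}$. We use the stable form of Slutsky's lemma: if $\xi_n\stab\xi$, if $V_n\to V$ in probability on $\Omega$, and if $\psi$ is continuous, then $\psi(V_n,\xi_n)\stab\psi(V,\xi)$ \citep[Chapter 3]{HL2015}.

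From stochastic calculus we use the isometry and the local property of stochastic integrals, integration by parts, and the compensation formula $E\int\phi\,d\mu=E\int\phi\,d\nu$ for predictable $\phi\ge0$ \citep[Chapters I and II]{JS2003}. We also use the fact that a Brownian motion and a Poisson random measure relative to the same filtration are independent \citep[Theorem II.6.3]{IW1989}.

\section{The co-jump statistic under small noise}

For $k=1,2$, we call the intervals $((i-1)k/n,\,ik/n]$, $i\ge1$, the \emph{$k$-cells}. For a cell $I=(s,t]$ we write $\Delta_IY=Y_t-Y_s$, and similarly for other processes. Put
\[
y_I=\Delta_IY^{(1)}\,\Delta_IY^{(2)},\qquad a_s=\Delta X_s^{(1)}\,\Delta X_s^{(2)},
\]
where $\Delta X_s=X_s-X_{s-}$. The quantities of interest are
\[
S_k^{(n)}=\sum_{k\text{-cells }I\subset(0,1]}y_I^2,\qquad
S_0=\sum_{s\le1}a_s^2,\qquad
T^{(n)}=\frac{S_2^{(n)}}{S_1^{(n)}},
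\]
with an arbitrary value for $T^{(n)}$ when $S_1^{(n)}=0$. In \citet{K2016}, $S_k^{(n)}$ is denoted by $S^{(n)}_{k,2,2}(Y)$. The null hypothesis of co-jumps is the event $\Omega^{(j)}=\{S_0>0\}$.

\subsection{Reduction to finitely many jumps}

Every semimartingale satisfies $\sum_{s\le1}|a_s|\le\sum_{s\le1}\|\Delta X_s\|^2<\infty$. Hence the following deterministic inequality applies to almost every path.

\begin{proposition}\label{P1}
Let $\mathcal I$ be a finite family of disjoint intervals covering $(0,1]$, and let $I(s)$ be the one containing $s$. Let $(y_I)_{I\in\mathcal I}$ and $(a_s)_{0<s\le1}$ be real numbers with $\sum_s|a_s|<\infty$. Define
\[
\rho_I=y_I-\sum_{s\in I}a_s,\qquad
R=\Big(\sum_{I\in\mathcal I}\rho_I^2\Big)^{1/2},\qquad
D=\sum_{s\sim t}|a_sa_t|,
\]
where $s\sim t$ runs over the ordered pairs of distinct times with $I(s)=I(t)$. Then, for every finite set $H\subset(0,1]$,
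\begin{align}\label{key}
\Big|\sum_{I\in\mathcal I}y_I^2-\sum_sa_s^2-2\sum_{s\in H}a_s\big(y_{I(s)}-a_s\big)\Big|
\le R^2+D+2R\sum_{s\notin H}|a_s| .
\end{align}
\end{proposition}

For the $k$-cells, $R^2+D=O_P(1/n)$ (Proposition \ref{P2}). After multiplication by $\sqrt n$, the right side of (\ref{key}) is thus $o_P(1)+O_P(1)\sum_{s\notin H}|a_s|$, and the last sum does not depend on $n$. It remains to study the finitely many terms with $s\in H$. To first order, such a term is
\[
g_s^\top\big(\Delta_{I(s)}Y-\Delta X_s\big),\qquad\text{where }\ g_s=2a_s\big(\Delta X_s^{(2)},\Delta X_s^{(1)}\big)^\top .
\]
The difference in parentheses is asymptotically $\sigma_s$ times a Brownian increment, plus a noise increment (Proposition \ref{P3}).

\subsection{Limit distributions}

Define
\[
F=\sum_{s\le1}g_s^\top c_sg_s,\qquad G_l=\zeta_l\sum_{s\le1}\big(g_s^{(l)}\big)^2\quad(l=1,2),\qquad G=G_1+G_2 .
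\]
These series converge because $\|g_s\|^2\le\|\Delta X_s\|^6$. Given $\mathcal F$, let $U_{1,k}$, $U_2$ and $U_3$ be independent centered Gaussian variables with respective variances
\[
kF,\qquad
2G_2=8\zeta_2\sum_{s\le1}(\Delta X_s^{(1)})^4(\Delta X_s^{(2)})^2,\qquad
2G_1=8\zeta_1\sum_{s\le1}(\Delta X_s^{(1)})^2(\Delta X_s^{(2)})^4 .
\]
The variances are $\mathcal F^{(0)}$-measurable, and $F$ is the quantity $F_{2,2}$ of \citet{K2016}. So these are the variables in his theorems.

\begin{theorem}\label{T1}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A3}, the vector $\sqrt n\,(S_1^{(n)}-S_0,\;S_2^{(n)}-S_0)^\top$ converges stably in law to a vector which, given $\mathcal F$, is centered Gaussian with covariance matrix
\[
\Sigma=F\begin{pmatrix}1&1\\1&2\end{pmatrix}+G\begin{pmatrix}2&1\\1&2\end{pmatrix}.
\]
In particular, for $k=1$ and for $k=2$, on $\Omega$ and hence in restriction to $\Omega^{(j)}$,
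\[
\sqrt n\,\big(S_k^{(n)}-S_0\big)\stab U_{1,k}+U_2+U_3 .
\]
\end{theorem}

The last display is Theorem 1 of \citet{K2016}. Since the convergence is joint, the limit of the test statistic needs no further estimate.

\begin{theorem}\label{T2}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A3}, in restriction to $\Omega^{(j)}$,
\[
\sqrt n\,\big(T^{(n)}-1\big)\stab\frac{U_{1,1}+U_2+U_3}{S_0}.
\]
Given $\mathcal F$, the limit is centered Gaussian with variance $(F+2G)/S_0^2$.
\end{theorem}

This is Theorem 2 of \citet{K2016}, with a misprint corrected. The arXiv version prints $S_0^2$ in the denominator of the limit variable, whereas the square belongs in its variance. Indeed, multiplying $X$ and the noise by a positive constant leaves $T^{(n)}$ unchanged, and it multiplies both $U_{1,1}+U_2+U_3$ and $S_0$ by the fourth power of that constant. For $\zeta_1=\zeta_2=0$, the statement above agrees with Theorem 4.1(a) of \citet{JT2009}.

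\section{Concluding Remarks}

The infinitely many jumps are controlled in (\ref{key}) by the tail of one convergent series. This is why neither a condition on the jump activity nor a separate treatment of the noise appears in the reduction.

The argument is adapted to the theorem at hand. Theorem 5.1.2 of \citet{JP2012} has no noise, but it covers general test functions, discontinuous volatility and convergence of processes, and we do not reprove it. Proposition \ref{P1} uses that the test function is a square. The continuity of $\sigma$, which \citet{K2016} also assumes, is needed in Proposition \ref{P3}, where it makes the position of a jump inside its cell irrelevant.

\appendix

\section{Proofs}

The letter $K$ stands for finite constants that do not depend on $n$ or on the cell.

\subsection{Localization}

It suffices to prove Theorem \ref{T1} with Assumption \ref{A1} replaced by the following.

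\begin{assumption}\label{A4}
We have $X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\int\delta\;d(\mu-\nu)$, where $b$ and $\sigma$ are bounded by a constant, $\sigma$ is continuous, and $\|\delta(\omega,t,z)\|\le\Gamma(z)$ for a deterministic $\Gamma\in L^2(\lambda)$.
\end{assumption}

To see this, take $L$ so large that $\kappa(x)=0$ for $\|x\|>L$, and put $\Gamma=L(\gamma\wedge1)$. Define $X^L$ by (\ref{model}) with the coefficients
\[
b^L=b\,1_{\{\|b\|\le L\}},\qquad \sigma^L=\frac{L\sigma}{L\vee\|\sigma\|},\qquad \delta^L=\delta\,1_{\{\|\delta\|\le\Gamma\}} .
\]
Since $\|\kappa'(x)\|\le K\|x\|^2$, the process $X^L$ satisfies Assumption \ref{A4} with drift $b^L+\int\kappa'\circ\delta^L\,d\lambda$. Let $\Omega_L$ be the event that $\Lambda$, $\|b_t\|$, $\|\sigma_t\|$ and $\|\Delta X_t\|$ are at most $L$ for all $t\le1$. On $\Omega_L$, the functions $\delta^L$ and $\delta$ differ only where $\|\delta\|>L$. Hence $\kappa\circ\delta^L=\kappa\circ\delta$ there, and $\delta^L=\delta$ at every atom of $\mu$. By the local property, $(X^L,\sigma^L)=(X,\sigma)$ on $[0,1]$ almost surely on $\Omega_L$, so the statistics and the matrix $\Sigma$ are unchanged on this event. As $P(\Omega_L)\to1$, Theorem \ref{T1} for all $X^L$ implies Theorem \ref{T1} for $X$.

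Under Assumption \ref{A4} we set $b_t=0$, $\delta(t,\cdot)=0$ and $\sigma_t=\sigma_1$ for $t>1$, and we use (\ref{obs}) for all $i\ge0$. Then $y_I$ is defined for every cell, and $a_s=0$ for $s>1$. Let $\mathcal I_k$ be the family of $k$-cells which meet $(0,1]$, and let $I_k(s)$ be the $k$-cell containing $s$.

Up to a $\lambda$-null set, partition $\{\Gamma>0\}$ into countably many sets $A$ with $0<\lambda(A)<\infty$. List the successive jump times of all the Poisson processes $\mu((0,\cdot\,]\times A)$, in a fixed nonrandom order, as $\tau_1,\tau_2,\dots$. These stopping times are almost surely finite, positive and distinct, and they include all jump times of $X$. Being functions of $\mu$, they are independent of $(W,v)$. If $\lambda(\Gamma>0)=0$, the list is empty and all sums over it are zero.

\subsection{Proofs for Section 3}

\begin{proof}[Proof of Proposition \ref{P1}]
Square $y_I=\rho_I+\sum_{s\in I}a_s$ and sum over $I$:
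\[
\sum_Iy_I^2-\sum_sa_s^2=R^2+\sum_{s\sim t}a_sa_t+2\sum_sa_s\rho_{I(s)} .
\]
Since $y_{I(s)}-a_s=\rho_{I(s)}+\sum_{t:\,s\sim t}a_t$, the expression inside the absolute value in (\ref{key}) equals
\[
R^2+\sum_{s\sim t}\big(1-2\cdot1_H(s)\big)a_sa_t+2\sum_{s\notin H}a_s\rho_{I(s)} .
\]
Now use $|1-2\cdot1_H|=1$ and $|\rho_I|\le R$.
\end{proof}

Theorem \ref{T1} rests on two further propositions. The first bounds the right side of (\ref{key}).

\begin{proposition}\label{P2}
Under Assumptions \ref{A2}, \ref{A3} and \ref{A4}, the quantities $R$ and $D$ formed with $\mathcal I=\mathcal I_k$ satisfy $E[R^2+D]\le K/n$.
\end{proposition}

\begin{proof}
There are at most $n$ cells, so we show that each cell $I=(s,t]$ contributes at most $K/n^2$.

\medskip
\noindent\textbf{Evaluation of $R^2$.}
For predictable $\phi$ and $u\in I$, the isometry and the Cauchy--Schwarz inequality for the drift give
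\begin{align}\label{iso}
E\Big[\Big(\int_s^u\phi_r\,dX_r^{(l)}\Big)^2\Big]\le K\int_s^uE[\phi_r^2]\,dr .
\end{align}
Taking $\phi=1$, we see that $\widetilde X_u=X_u-X_s$ satisfies $E\|\widetilde X_u\|^2\le K/n$. The noise increment $e=\Delta_IY-\Delta_IX$ also satisfies $E\|e\|^2\le K/n$. Integration by parts gives
\[
\rho_I=\int_I\widetilde X^{(1)}_{u-}\,dX_u^{(2)}+\int_I\widetilde X^{(2)}_{u-}\,dX_u^{(1)}+\int_Ic_u^{(1,2)}\,du
+e^{(1)}\widetilde X_t^{(2)}+e^{(2)}\widetilde X_t^{(1)}+e^{(1)}e^{(2)} .
\]
Each term has second moment at most $K/n^2$. For the first two this follows from (\ref{iso}). The third is bounded by $K/n$. Each of the last three is a product of two independent factors with second moments at most $K/n$.

\medskip
\noindent\textbf{Evaluation of $D$.}
The compensator of $V_u=\sum_{r\le u}|a_r|$ has density at most $\int\Gamma^2d\lambda$. So the expected contribution of $I$ to $D$ is
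\[
2E\int_I(V_{u-}-V_s)\,dV_u\le K\int_IE[V_u-V_s]\,du\le K/n^2 . \qedhere
\]
\end{proof}

The second proposition treats a fixed number $m$ of jump times. Put $\zeta=\diag(\zeta_1,\zeta_2)$. Let $\Theta=(\xi_{p,k},\eta_{p,k})_{p\le m,\,k=1,2}$ be a centered Gaussian vector independent of $\mathcal F$, with $\xi_{p,k}\in\mathbb R^{d'}$, $\eta_{p,k}\in\mathbb R^2$,
\begin{align}\label{cov}
E[\xi_{p,k}\xi_{p,k'}^\top]=(k\wedge k')\,\mathrm{Id},\qquad
E[\eta_{p,k}\eta_{p,k'}^\top]=(1+1_{\{k=k'\}})\,\mathrm{Id},
\end{align}
and all other covariances equal to zero.

\begin{proposition}\label{P3}
Under Assumptions \ref{A2}, \ref{A3} and \ref{A4}, jointly in $p\le m$ and $k=1,2$,
\[
r^n_{p,k}:=\sqrt n\,\big(\Delta_{I_k(\tau_p)}Y-\Delta X_{\tau_p}\big)1_{\{\tau_p\le1\}}
\stab\big(\sigma_{\tau_p}\xi_{p,k}+\zeta^{1/2}\eta_{p,k}\big)1_{\{\tau_p\le1\}} .
\]
\end{proposition}

\begin{proof}
(Step 1) We begin with the Brownian motion and the noise. When $I_k(\tau_p)=(i/n,j/n]$, put
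\[
\xi^n_{p,k}=\sqrt n\,(W_{j/n}-W_{i/n}),\qquad \eta^n_{p,k}=v_j-v_i,
\]
and collect these variables in $\Theta^n$. We claim that $\Theta^n\stab\Theta$.

Condition on $\boldsymbol\tau=(\tau_1,\dots,\tau_m)$. Then $(\Theta^n,W,v)$ is centered Gaussian. For large $n$ the points $0,\tau_1,\dots,\tau_m$ are more than $4/n$ apart, and $\Theta^n$ then has exactly the covariances of $\Theta$. Indeed, cells belonging to different $p$ have disjoint closures, while $I_1(\tau_p)$ is one half of $I_2(\tau_p)$ and shares one endpoint with it. Moreover, the covariances of $\Theta^n$ with a fixed $W_t$ are at most $2/\sqrt n$, and those with a fixed $v_j$ are eventually zero.

Let $\ell$ be a finite linear combination of coordinates of the $W_t$ and the $v_j$, let $\varphi$ be bounded and measurable, and put $Z=\varphi(\boldsymbol\tau)e^{\ii\ell}$. By bounded convergence,
\[
E\big[Ze^{\ii u^\top\Theta^n}\big]
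=E\Big[\varphi(\boldsymbol\tau)\exp\Big(-\tfrac12\Var(\ell+u^\top\Theta^n\mid\boldsymbol\tau)\Big)\Big]
\longrightarrow E[Z]\,E\big[e^{\ii u^\top\Theta}\big].
\]
By the monotone class theorem, such $Z$ span a dense subspace of $L^1(\mathcal G)$, where $\mathcal G$ is generated by $(\boldsymbol\tau,W,v)$. The convergence therefore holds for all $Z\in L^1(\mathcal G)$. Since $\Theta^n$ is $\mathcal G$-measurable, any bounded $\mathcal F$-measurable $Z$ can be replaced by $E[Z\mid\mathcal G]$. This proves the claim.

\medskip
(Step 2) Fix $k$ and $\tau=\tau_p$, and write $I_k(t)=(\underline t,\overline t\,]$ and $I=I_k(\tau)$. We show that
\begin{align}\label{loc}
\chi_n:=\sqrt n\,\big(\Delta_IX-\Delta X_\tau-\sigma_{\underline\tau}\,\Delta_IW\big)1_{\{\tau\le1\}}\overset{P}{\longrightarrow}0 .
\end{align}
Let $A$ be the set of the partition whose Poisson process defines $\tau$. Take any $B\supset A$ with $\lambda(B)<\infty$, and consider the martingale
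\[
M^n_t=\int_0^t(\sigma_u-\sigma_{\underline u})\,dW_u+\int_0^t\!\!\int_{B^c}\delta\;d(\mu-\nu).
\]
Almost surely, for large $n$, the only atom of $\mu$ in $I\times B$ is the one at time $\tau$. In that case
\begin{align}\label{dec}
\Delta_IX-\Delta X_\tau-\sigma_{\underline\tau}\,\Delta_IW
=\Delta_IM^n+\int_I\Big(b_u-\int_B\delta(u,z)\lambda(dz)\Big)du=\Delta_IM^n+O(1/n).
\end{align}

For bounded stopping times $\vartheta\le\vartheta'\le\vartheta+2/n$, the isometry gives
\[
nE\|M^n_{\vartheta'}-M^n_\vartheta\|^2\le\beta_n:=2E\Big[\sup_{|t-s|\le2/n}\|\sigma_t-\sigma_s\|^2\Big]+2\int_{B^c}\Gamma^2d\lambda .
\]
The choice $\vartheta=\tau\wedge1$, $\vartheta'=\overline\vartheta$ bounds the part of $\Delta_IM^n$ after $\tau$. For the part before $\tau$, note that $M^n$ does not jump at $\tau$, because $A\subset B$. The process $M^n_{t-}-M^n_{\underline t}$ is adapted and left-continuous, hence predictable. So the compensation formula gives
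\begin{align*}
nE\big[\|M^n_\tau-M^n_{\underline\tau}\|^21_{\{\tau\le1\}}\big]
&\le nE\int_0^1\!\!\int_A\|M^n_{t-}-M^n_{\underline t}\|^2\,\mu(dt,dz)\\
&=\lambda(A)\int_0^1nE\|M^n_t-M^n_{\underline t}\|^2\,dt\le\lambda(A)\beta_n .
\end{align*}
Thus $nE[\|\Delta_IM^n\|^21_{\{\tau\le1\}}]\le2(1+\lambda(A))\beta_n$. The first term of $\beta_n$ tends to $0$ by bounded convergence. Together with (\ref{dec}), this yields
\[
\limsup_{n\to\infty}E\big[1\wedge\|\chi_n\|^2\big]\le4\big(1+\lambda(A)\big)\int_{B^c}\Gamma^2d\lambda .
\]
The left side does not depend on $B$. Taking $B=A\cup\{\Gamma>\varepsilon\}$ and letting $\varepsilon\downarrow0$ proves (\ref{loc}).

Finally,
\[
r^n_{p,k}=\big(\sigma_{\underline\tau}\,\xi^n_{p,k}+\sqrt n\,\diag(\epsilon_{n,1},\epsilon_{n,2})\,\eta^n_{p,k}\big)1_{\{\tau\le1\}}+\chi_n ,
\]
where $\sigma_{\underline\tau}\to\sigma_\tau$ and $\sqrt n\,\diag(\epsilon_{n,1},\epsilon_{n,2})\to\zeta^{1/2}$. Step 1 and Slutsky's lemma complete the proof.
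\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We work under Assumption \ref{A4}. Define two vectors in $\mathbb R^2$ by
\[
\Xi^n_k=\sqrt n\,\big(S^{(n)}_k-S_0\big),\qquad
\Xi^{n,m}_k=2\sqrt n\sum_{p\le m}a_{\tau_p}\big(y_{I_k(\tau_p)}-a_{\tau_p}\big),\qquad k=1,2 .
\]
On $\{\tau_p\le1\}$ we have $\Delta_{I_k(\tau_p)}Y=\Delta X_{\tau_p}+n^{-1/2}r^n_{p,k}$, and otherwise $a_{\tau_p}=0$. Multiplying the two coordinates gives
\[
\Xi^{n,m}_k=\sum_{p\le m}\Big(g_{\tau_p}^\top r^n_{p,k}+\frac{2a_{\tau_p}}{\sqrt n}\,(r^{n}_{p,k})^{(1)}(r^{n}_{p,k})^{(2)}\Big).
\]
By Proposition \ref{P3}, this converges stably to $\sum_{p\le m}g_{\tau_p}^\top(\sigma_{\tau_p}\xi_{p,k}+\zeta^{1/2}\eta_{p,k})$, jointly in $k$. In view of (\ref{cov}), for bounded $\mathcal F$-measurable $Z$ and $u\in\mathbb R^2$,
\begin{align}\label{head}
E\big[Ze^{\ii u^\top\Xi^{n,m}}\big]\longrightarrow E\big[Ze^{-u^\top\Sigma_mu/2}\big]\qquad(n\to\infty),
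\end{align}
where $\Sigma_m$ is $\Sigma$ with its sums restricted to $\tau_1,\dots,\tau_m$. Clearly $\Sigma_m\to\Sigma$ almost surely.

The sum $\sum_{I\in\mathcal I_k}y_I^2$ has at most one more term than $S^{(n)}_k$. That term is $O_P(n^{-2})$, since $E|y_I|\le E\|\Delta_IY\|^2\le K/n$. Now apply Proposition \ref{P1} with $H=\{\tau_1,\dots,\tau_m\}\cap(0,1]$, and then Proposition \ref{P2}:
\[
|\Xi^n_k-\Xi^{n,m}_k|\le O_P(n^{-1/2})+2\sqrt n\,R\sum_{p>m}|a_{\tau_p}| .
\]
The sequence $\sqrt n\,R$ is tight and does not depend on $m$. The last sum does not depend on $n$ and tends to $0$ almost surely as $m\to\infty$. Hence
\[
\lim_{m\to\infty}\limsup_{n\to\infty}E\big|e^{\ii u^\top\Xi^n}-e^{\ii u^\top\Xi^{n,m}}\big|=0 .
\]
Letting $m\to\infty$ in (\ref{head}), we obtain $E[Ze^{\ii u^\top\Xi^n}]\to E[Ze^{-u^\top\Sigma u/2}]$, which is the joint convergence. The marginal statement follows from $\Sigma_{kk}=kF+2G_2+2G_1$.
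\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We have $\Sigma_{11}-2\Sigma_{12}+\Sigma_{22}=F+2G$. So Theorem \ref{T1} gives
\[
\sqrt n\,\big(S_2^{(n)}-S_1^{(n)}\big)\stab U_{1,1}+U_2+U_3,\qquad S_1^{(n)}\overset{P}{\longrightarrow}S_0 .
\]
On $\Omega^{(j)}$ we have $S_0>0$, and the result follows from Slutsky's lemma applied to $T^{(n)}-1=(S_2^{(n)}-S_1^{(n)})/S_1^{(n)}$.
\end{proof}

\end{document}
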